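\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short existence proof for the parameters of\\ implicit RPI sets of stable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a strictly stable discrete-time linear system whose output constraint set has the origin in its interior, Mulagaleti, Bemporad and Zanon compute safe disturbance sets through an implicit robust positive invariant (RPI) set. This set depends on an index $s$, a scaling parameter $\alpha$ and an inflation parameter $\lambda$. Their main theorem states that three coupled inclusions on these parameters can be satisfied for any positive disturbance bound and error tolerance. We prove this theorem in a few lines, by showing that $\alpha=\lambda=1/s$ is a solution for every sufficiently large $s$. The only result we invoke is that the powers of a strictly stable matrix tend to zero. Separately, for a state matrix that is not nilpotent, we find the leading-order growth of the smallest feasible index as the tolerance vanishes.
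\end{abstract}

\section{Introduction}
Robust positive invariant (RPI) sets certify that a system driven by bounded disturbances respects its constraints at all times. For a stable linear system, the tightest such certificate is the minimal RPI (mRPI) set~\cite{KG98}. It is an infinite Minkowski sum, so computations rely on approximations. Rakovi\'c, Kerrigan, Kouramas and Mayne~\cite{RKKM05} obtain an invariant outer approximation by keeping $s$ terms of the sum and scaling by $(1-\alpha)^{-1}$. Rakovi\'c and Kouramas~\cite{RK06} extend this to disturbance sets without interior by first adding a ball of radius~$\lambda$.

In these works the disturbance set is given. Mulagaleti, Bemporad and Zanon~\cite{MBZ24} treat it as an optimization variable, and hence need one triple $(s,\alpha,\lambda)$ that serves all candidate sets. They express this requirement as three inclusions, whose solvability is their main theorem~\cite[Theorem~1]{MBZ24}.\footnote{Numbering and comparisons refer to the arXiv version of~\cite{MBZ24}.} Their proof, which they model on~\cite{RK06}, is the only one we know of. It converts the inclusions to scalar inequalities by support functions, and bounds the coefficients using the compactness of an infinite Minkowski sum. It then selects $\lambda$, shows by a case distinction that an interval of values remains for $\alpha$, and finally selects $s$.

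In this paper, we prove the theorem under the same assumptions, namely strict stability and an output constraint set with the origin in its interior. We replace the three successive selections by the substitution $\alpha=\lambda=1/s$. Each inclusion then asks that a set shrinking to the origin lie in a fixed neighborhood of the origin, so all three hold for large $s$. No support functions, limit sets, thresholds for $\alpha$ and $\lambda$, or cases are needed.

The underlying estimate, a geometric bound on the matrix powers, is classical in this subject~\cite{KG98}. It is also used in~\cite{SXZ25} to select a truncation index for a given disturbance set. The observation that the partial sums stay bounded while the powers decay is central to~\cite{RKKM05,MBZ24} as well, and tying small parameters to a growing index is a standard device of analysis. Our contribution is to notice that this device settles the three inclusions at once.

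Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} states the inclusions. In Section~\ref{sec:main}, we prove the theorem and then study how large $s$ has to be. Section~\ref{sec:example} gives an example.

\section{Preliminaries}
\label{sec:prelim}
We write $\norm{\cdot}$ for the $\infty$-norm of a vector and for the induced matrix norm, and $\Ball:=\{x\in\R^{n_x}:\norm{x}\le1\}$ for the unit ball. For sets $\mathcal{X},\mathcal{Z}$ and a matrix or scalar $L$, we put $L\mathcal{X}:=\{Lx:x\in\mathcal{X}\}$ and $\mathcal{X}\oplus\mathcal{Z}:=\{x+z:x\in\mathcal{X},z\in\mathcal{Z}\}$. The spectral radius is denoted by $\rho(\cdot)$. We need one textbook fact.

\begin{proposition}\cite[Theorem~5.6.12]{HJ13}
\label{prop:powers}
A square matrix $L$ satisfies $L^t\to0$ as $t\to\infty$ if and only if $\rho(L)<1$. \hfill$\square$
\end{proposition}

\section{Problem Definition}
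\label{sec:problem}
The setting of~\cite{MBZ24} is the system
\begin{align*}
x(t+1)&=Ax(t)+Bw(t),\\
y(t)&=Cx(t)+Dw(t),
\end{align*}
where $x\in\R^{n_x}$, the disturbance $w$ ranges over a compact convex set $\W\ni0$, and $y$ has to remain in $\Y:=\{y:Gy\le g\}$.

\begin{assumption}
\label{ass:stable}
The state matrix satisfies $\rho(A)<1$. \hfill$\square$
\end{assumption}
\begin{assumption}
\label{ass:interior}
We have $g>0$ componentwise, so that $\Y$ is a neighborhood of the origin. \hfill$\square$
\end{assumption}

The mRPI set is approximated by the implicit set
\begin{equation*}
\mathcal{R}(s,\alpha,\lambda,\W):=(1-\alpha)^{-1}\bigoplus_{t=0}^{s-1}A^t(B\W\oplus\lambda\Ball).
\end{equation*}
Let $\F_s:=\bigoplus_{t=0}^{s-1}A^t\Ball$. For a disturbance bound $\gamma>0$ and a tolerance $\mu>0$, the conditions on the parameters are
\begin{subequations}
\label{eq:incl}
\begin{align}
\frac{\lambda}{1-\alpha}\,C\F_s&\subseteq\Y, \label{eq:output}\\
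(\gamma+\lambda)A^s\Ball&\subseteq\alpha\lambda\Ball, \label{eq:contract}\\
\frac{\alpha\gamma+\lambda}{1-\alpha}\,\F_s&\subseteq\mu\Ball. \label{eq:error}
\end{align}
\end{subequations}
These are inclusions (29)--(31) of~\cite{MBZ24}, with common factors moved outside the sums. We denote by $\Lambda_{\gamma,\mu}$ the set of triples $(s,\alpha,\lambda)$ that satisfy~\eqref{eq:incl}, with $s$ a positive integer, $\alpha\in[0,1)$ and $\lambda\in[0,1]$. The problem is to show that $\Lambda_{\gamma,\mu}\neq\emptyset$.

\begin{remark}
The purpose of~\eqref{eq:incl} is explained by~\cite[Lemma~2]{MBZ24}. Whenever $B\W\subseteq\gamma\Ball$, inclusions~\eqref{eq:contract} and~\eqref{eq:error} make $\mathcal{R}(s,\alpha,\lambda,\W)$ an RPI set within Hausdorff distance $\mu$ of the mRPI set. Inclusion~\eqref{eq:output} ensures that its outputs lie in $\Y$ at least for $\W=\{0\}$. That lemma is not used below. \hfill$\square$
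\end{remark}

\section{Existence of RPI set parameters}
\label{sec:main}
\subsection{Selecting the parameters $(s,\alpha,\lambda)$}
Inclusions~\eqref{eq:output} and~\eqref{eq:error} require $\alpha$ and $\lambda$ to be small, while~\eqref{eq:contract} requires their product to dominate $\norm{A^s}$. We therefore let both tend to zero with $s$, but only at a polynomial rate.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:stable} and~\ref{ass:interior}, for any $\gamma,\mu>0$, the triple $(s,1/s,1/s)$ belongs to $\Lambda_{\gamma,\mu}$ for all sufficiently large integers $s$. In particular, $\Lambda_{\gamma,\mu}$ is nonempty. \hfill$\square$
\end{theorem}
\begin{IEEEproof}
Fix $r\in(\rho(A),1)$. The powers of $A/r$ are bounded by Proposition~\ref{prop:powers}, so there is a $c>0$ such that
\begin{equation}
\label{eq:decay}
\norm{A^t}\le cr^t,\qquad \F_s\subseteq\frac{c}{1-r}\,\Ball
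\end{equation}
for all $t\ge0$ and $s\ge1$, where the inclusion follows by summing the inequality over $t$. For $s\ge2$ and $\alpha=\lambda=1/s\in(0,1)$, the conditions~\eqref{eq:incl} read
\begin{equation}
\label{eq:diag}
\begin{aligned}
(s-1)^{-1}C\F_s&\subseteq\Y,\\
(\gamma s^2+s)A^s\Ball&\subseteq\Ball,\\
(\gamma+1)(s-1)^{-1}\F_s&\subseteq\mu\Ball.
\end{aligned}
\end{equation}
By~\eqref{eq:decay}, the sets on the left lie in balls about the origin of radii $O(1/s)$, $O(s^2r^s)$ and $O(1/s)$, which tend to zero. The sets on the right are neighborhoods of the origin that do not depend on $s$. Hence~\eqref{eq:diag} holds for all large $s$.
\end{IEEEproof}

This proves~\cite[Theorem~1]{MBZ24} in full. In particular, \cite[Algorithm~1]{MBZ24}, which tries $s=1,2,\dots$ until~\eqref{eq:incl} is solvable for $(\alpha,\lambda)$, stops after finitely many steps.

\begin{remark}
The proof does not use that $\Y$ and $\Ball$ are polyhedra. It applies unchanged to any neighborhood $\Y$ of the origin and to the unit ball of any norm. \hfill$\square$
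\end{remark}

\subsection{Size of the index $s$}
The choice $\alpha=\lambda=1/s$ is meant for proving existence. It needs $s$ of order $1/\mu$, whereas a short sum is preferable in computations. As a complement, we quantify the dependence on $\mu$ and $\rho(A)$ that is discussed qualitatively in~\cite{MBZ24}. Let $s^*(\mu)$ be the smallest index occurring in $\Lambda_{\gamma,\mu}$.

\begin{proposition}
\label{prop:size}
Let Assumptions~\ref{ass:stable} and~\ref{ass:interior} hold, let $\rho(A)>0$, and fix $\gamma>0$. Then
\begin{equation*}
\lim_{\mu\downarrow0}\frac{s^*(\mu)}{\log(1/\mu)}=\frac{2}{\log(1/\rho(A))}. \tag*{$\square$}
\end{equation*}
\end{proposition}
\begin{IEEEproof}
Let $(s,\alpha,\lambda)\in\Lambda_{\gamma,\mu}$. Inclusion~\eqref{eq:contract} gives $\gamma\norm{A^s}\le\alpha\lambda$, and~\eqref{eq:error} gives $\alpha\gamma+\lambda\le\mu$ because $\Ball\subseteq\F_s$. Since $\rho(A)^s\le\norm{A^s}$, we obtain
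\begin{equation}
\label{eq:lower}
\gamma^2\rho(A)^s\le(\alpha\gamma)\lambda\le(\alpha\gamma+\lambda)^2/4\le\mu^2/4.
\end{equation}
Thus $s^*(\mu)\ge2\log(2\gamma/\mu)/\log(1/\rho(A))$.

Conversely, take any $r\in(\rho(A),1)$ and $c$ as in~\eqref{eq:decay}, and put
\begin{equation}
\label{eq:eps}
\alpha=\lambda=\varepsilon:=\frac{(1-r)\mu}{2c(\gamma+1)}.
\end{equation}
For small $\mu$, we have $\varepsilon\le1/2$ and $\mu C\Ball\subseteq\Y$. Then~\eqref{eq:decay} yields~\eqref{eq:error} for every $s$, and also~\eqref{eq:output}, whose left side lies in $\mu C\Ball$. Inclusion~\eqref{eq:contract} holds once $(\gamma+1)cr^s\le\varepsilon^2$. Hence $s^*(\mu)\le2\log(1/\mu)/\log(1/r)+O(1)$ as $\mu\downarrow0$. Since $r$ can be arbitrarily close to $\rho(A)$, the two bounds give the limit.
\end{IEEEproof}

\section{Numerical example}
\label{sec:example}
Take $A=1/2$, $C=1$, $\Y=[-1,1]$, $\gamma=1$ and $\mu=0.1$, so that~\eqref{eq:decay} holds with $c=1$ and $r=1/2$. For $s=41$, the sets on the left of~\eqref{eq:diag} have radii at most $0.05$, $1722\cdot2^{-41}$ and $0.1$. Hence $(41,1/41,1/41)\in\Lambda_{\gamma,\mu}$. The choice~\eqref{eq:eps} gives the feasible triple $(14,1/80,1/80)$, and~\eqref{eq:lower} shows that no index below $9$ is feasible.

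\section{Conclusions}
For a strictly stable system with the origin in the interior of its output constraint set, we proved the existence theorem of~\cite{MBZ24} by substituting $\alpha=\lambda=1/s$ and letting $s$ grow. When $\rho(A)>0$, we also showed that the smallest feasible index is asymptotic to $2\log(1/\mu)/\log(1/\rho(A))$ as $\mu\downarrow0$. The factor $2$ comes from the product $\alpha\lambda$ in~\eqref{eq:contract}, so reducing it would require changing the conditions~\eqref{eq:incl} themselves.

\end{document}
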